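# Real Solutions of Polynomial Systems from Low-rank Moment Matrices That Are Not Flat

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Moment matrix completion searches for a feasible moment matrix of low rank, but extracts real roots only when that matrix is flat. We ask how much low rank implies by itself. Fix the degree of a polynomial system and its number $s$ of inequalities, with no restriction on the numbers of variables and equations. We prove that an exactly feasible moment matrix of order $t$ and rank below $\frac{2(s+2)}{(s+4)^2}t^2-O(t)$ yields a real solution through an eigenvalue computation. Earlier conditions of this generality on the rank alone are linear in $t$. The quadratic order is optimal for $s\ge3$ and degree at least two. For homogeneous equations of degree at most $t-\delta$, with $t\ge12\delta+18$, we find the threshold exactly: the least rank of a nonzero feasible moment matrix of a system without real projective solutions is $(2\delta+3)(t-\delta)-(\delta+1)(\delta+2)$. At $\delta=0$ this is Blekherman's number $3t-2$.

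**Categories and Subject Descriptors:** I.1.2 [Symbolic and Algebraic Manipulation]: Algorithms; G.1.6 [Numerical Analysis]: Global optimization

**General Terms:** algorithms, theory

**Keywords:** low-rank moment matrix, real solution, rank condition, Gotzmann persistence, signature.

## 1. INTRODUCTION

Semidefinite programming is a standard tool for finding real solutions of polynomial equations

$$g_1(x)=0,\ \ldots,\ g_{s_1}(x)=0 \tag{1}$$

subject to inequalities

$$g_{s_1+1}(x)\ge0,\ \ldots,\ g_{s_2}(x)\ge0, \tag{2}$$

where $g_j\in\mathbb R[x]=\mathbb R[x_1,\ldots,x_n]$. Let $K\subseteq\mathbb R^n$ be the solution set, $d_j=\lceil\deg(g_j)/2\rceil$ and $d=\max_jd_j$. The moment relaxation of order $t\ge d$ has the constraints

$$\begin{cases} y_0=1,\quad M_t(y)\succeq0,\\ M_{t-d_j}(g_jy)=0,& j=1,\ldots,s_1,\\ M_{t-d_j}(g_jy)\succeq0,& j=s_1+1,\ldots,s_2.\end{cases} \tag{3}$$

Points of $K$ can be read off from a feasible $y$ that is *flat* [6, 10, 14], meaning that

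$$\operatorname{rank}M_k(y)=\operatorname{rank}M_{k-d}(y)\quad\text{for some } d\le k\le t. \tag{4}$$

The algorithm MMCRSolver of Ma and Zhi [17] treats (3) as a low-rank matrix completion problem. It minimizes the nuclear norm of $M_t(y)$ and tests (4). If the test fails, it increases $t$, however small the rank was. This suggests a question: *how low must the rank of a feasible moment matrix be to guarantee a real solution, whether or not the matrix is flat?*

By the pigeonhole principle, rank at most $t/d$ forces (4). Lasserre [13] gives a better condition for a representing measure on $K$, which is again linear in $t$. Without constraints, the sharp condition for a measure is due to Blekherman.

**Theorem 1** [4, Theorem 2.3] *Let $t\ge3$. A positive semidefinite moment matrix of order $t$ and rank at most $3t-3$ comes from a nonnegative combination of evaluations at real projective points. For $n\ge2$ this fails at rank $3t-2$.*

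Thus an argument that represents the whole matrix by a measure cannot go beyond linear rank. Other known criteria need more information than the rank, or have a different aim. López Quijorna [15] replaces flatness by a Hankel condition on a modified matrix. Ma, Wang and Zhi [16] use involutivity to compute ideals of positive-dimensional real varieties. Baumbach and Bender [2] compute one point of a finite real variety by flat extension. Certificates and moment problems on a given curve are studied in [1, 5].

**Main results.** Write

$$s=s_2-s_1,\qquad D=\max_{j\le s_1}\deg g_j,\qquad \Delta=\sum_{j>s_1}d_j,$$

with $D=0$ if there are no equations. We give a test in which a *second* difference of the ranks vanishes, subject to two inequalities. When it holds, a point of $K$ is among the roots of a small zero-dimensional system built from $y$ (Theorem 2).

For fixed $s$ and $d$, every feasible $y$ with

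$$\operatorname{rank}M_t(y)<\frac{2(s+2)}{(s+4)^2}\,t^2-O(t)$$

passes the test (Theorem 3). The bound does not depend on $n$, $s_1$ or the coefficients, and it needs no compactness, genericity or dimension hypothesis. For $s\ge3$ and degree at least two, the order $t^2$ cannot be improved (Example 2). When the real variety of (1) has dimension at most one, every feasible $y$ of large order passes the test, including those of maximum rank (Corollary 1).

For homogeneous equations of degree at most $t-\delta$ with $t\ge12\delta+18$, we determine the exact rank below which a real projective solution must exist (Theorem 4). If there are no complex solutions either, rank bounds also follow from the Eisenbud–Green–Harris conjecture [7], a proof of which is announced in [18]. Our theorem allows complex solution sets of any dimension and does not use that result.

The proofs combine two known ideas. Maximal growth of the first difference of a Hilbert function forces a curve, as in Bigatti, Geramita and Migliore [3]. Positivity limits the number of nonreal points in a finite representation of a functional, as in [4, Lemma 5.3] and [5]. Here the curve has to be found in the kernel of the moment matrix, and it need not be reduced or irreducible.

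**Structure of the paper.** Section 2 proves the new test. Section 3 derives the rank thresholds. Section 4 gives the extraction algorithm and the examples that show sharpness.

## 2. EXTRACTING REAL ROOTS WITHOUT FLATNESS

Let $P_k$ be the space of polynomials of degree at most $k$. Setting $x_0=1$ identifies it with the space $S_k$ of forms of degree $k$ in $S=\mathbb R[x_0,\ldots,x_n]$. We identify $y$ with the functional $L(x^\alpha)=y_\alpha$.

A nonzero functional $L$ on $P_{2\tau}$ is *positive of order* $\tau$ if $L(p^2)\ge0$ for $p\in P_\tau$. For $k\le\tau$ we then have $\ker M_k=\{p\in P_k: L(p^2)=0\}$. We put

$$r_k=\operatorname{rank}M_k,\qquad h_k=r_k-r_{k-1},$$

with $r_k=0$ and $P_k=0$ for $k<0$.

**Theorem 2** *Let $y$ be feasible for (3), and let $\max(D,1)\le k\le t-2$. Suppose that*

$$h_k=h_{k+1}=e\le k \tag{5}$$

*and*

$$r_{k+1}>(s+1)\binom e2+\sum_{j>s_1}\bigl(r_{k+1}-r_{k+1-d_j}\bigr). \tag{6}$$

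*Let $z$ be a general linear form in $x_1,\ldots,x_n$. Then there is a polynomial $G\in z^{k+2}+P_k$ with $L(GP_k)=0$. The ideal $(\ker M_k,G)$ has at most $r_{k+1}+\binom e2$ complex zeros, and at least one of them lies in $K$.*

For $k$ in this range, (4) implies (5) and (6) with $e=0$.

The proof needs four lemmas and two classical facts; see [8] and [9, Section 3]. Let $Q\subseteq\mathbb R[x]$ be a homogeneous ideal and $c_i=\dim(\mathbb R[x]/Q)_i$. Suppose that $c_k\le k$ for some $k\ge1$.

- **(Macaulay)** The sequence $c_i$ is nonincreasing for $i\ge k$.
- **(Gotzmann)** If also $c_{k+1}=c_k$ and $Q$ is generated in degrees at most $k+1$, then $Q$ is $k$-regular and $c_i=c_k$ for all $i\ge k$.

By the first fact, every such Hilbert function, with no assumption on $c_k$, satisfies

$$c_i\ge\min(i+1,c_m)\qquad\text{for }0\le i\le m. \tag{7}$$

To a positive functional of order $\tau$ we attach the homogeneous ideal $I=I(L)\subseteq S$ with

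$$I_k=\{p\in S_k: L(pS_{2\tau-k})=0\}$$

for $k\le 2\tau$, and $I_k=S_k$ for $k>2\tau$. For $p\in S_k$ and $k\le\tau$, the Cauchy–Schwarz inequality gives

$$p\in I\iff L(p^2w^2)=0\ \text{ for all } w\in S_{\tau-k}. \tag{8}$$

In particular $I_k\subseteq\ker M_k$, with equality for $k=\tau$.

**Definition 1** *A positive functional of order $\tau$ is* recursive *if $I_k=\ker M_k$ for all $k\le\tau$.*

This is the recursive generation property of Curto and Fialkow [6]. If it holds, then $L(1)>0$, and $x_0p\in I$ implies $p\in I$ whenever $\deg p<\tau$. Hence

$$h_k=\dim\bigl(S/(I,x_0)\bigr)_k\qquad(0\le k\le\tau), \tag{9}$$

so Macaulay's theorem and (7) apply to $h_0,\ldots,h_\tau$.

**Lemma 1** *Let $L$ be positive of order $\tau$.*

*(a) If $L(1)>0$, its restriction to any smaller order is recursive.*

*(b) If a general linear form of $S$ is taken as the coordinate $x_0$, then $L$ itself is recursive.*

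*Proof.* If $p\in\ker M_k$ and $k\le\tau-2$, then $L((x_ip)^2)=L(p\cdot x_i^2p)=0$. Iterating, we get $pP_{\tau-1-k}\subseteq\ker M_\tau$ for every $p\in\ker M_k$ with $k<\tau$. Thus $L(pP_{2\tau-1-k})=0$, that is, $x_0p\in I$. This proves (a).

For (b), choose $x_0$ so that, for each $k<\tau$, multiplication $S_k\to(S/I)_{k+1}$ by $x_0$ has the largest rank among all linear forms. It suffices to show that $x_0p\in I$ implies $p\in I$ for $p\in S_k$.

In a linear space of matrices, every member maps the kernel of a member of maximum rank into the image of that member. So for every linear form $\ell$ we have $\ell p\in x_0S_k+I$. Multiplying by $p$ gives $\ell p^2\in I$. Hence $L(p^2S_{2\tau-2k})=0$, and $p\in I$ by (8). □

**Lemma 2** *Let $L$ be recursive of order $\tau$, and suppose that (5) holds with $1\le k<\tau$. Let $J$ be generated by the forms in $I$ of degree at most $k$, and write $C=S/(J,x_0)=\mathbb R[x]/Q$. Then $Q$ is $k$-regular, $\dim C_i=e$ for $i\ge k$, and $x_0$ is a nonzerodivisor on $S/J$.*

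*Proof.* By (9), $\dim C_k=e$ and $\dim C_{k+1}\ge e$. The theorems of Macaulay and Gotzmann give the first two claims.

Let $f_1,\ldots,f_a$ be homogeneous generators of $J$ of degree at most $k$, and let a bar denote setting $x_0=0$. By regularity, the syzygies of the $\bar f_i$ are generated in degrees at most $k+1$. For such a generator $(b_i)$ we have $\sum b_if_i=x_0f'$ with $\deg f'\le k$. Since $L$ is recursive, $f'\in I$, and so $f'\in J$. Therefore $\sum b_if_i\in x_0J$ for every syzygy $(b_i)$ of the $\bar f_i$.

If $x_0f=\sum a_if_i$, then $(\bar a_i)$ is such a syzygy. Hence $x_0f\in x_0J$ and $f\in J$. □

For a quotient $A$ of $\mathbb R[x]$, let $F_i(A)$ be the image of $P_i$, and let $\operatorname{gr}A=\bigoplus_iF_i(A)/F_{i-1}(A)$. In the situation of Lemma 2, put

$$B=\mathbb R[x]/(\ker M_k),\qquad X=\operatorname{Proj}S/J,\qquad Y=\operatorname{Proj}C=X\cap\{x_0=0\}.$$

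Then $\dim X\le1$, and $Y$ is finite of length $e$. Since $x_0$ is a nonzerodivisor, $F_i(B)\cong(S/J)_i$ and $\operatorname{gr}B=C$. In particular $\dim F_i(B)=r_i$ for $i\le k+1$. The functional $L$ descends to $F_{2\tau}(B)$, and $L(u^2)>0$ for $0\ne u\in F_k(B)$.

Let $f$ be a form in $x_1,\ldots,x_n$ with no zero on $Y$. Its annihilator in $C$ lies in the largest ideal $C^0\subseteq C$ of finite length. By regularity, $C^0$ vanishes in degrees $i\ge k$. Therefore

$$f:C_i\longrightarrow C_{i+\deg f}\quad\text{is bijective for }i\ge k. \tag{10}$$

**Lemma 3** *In this situation, let $G$ be a polynomial of degree $a$, where $k\le a\le2\tau-k$. Suppose that $L(GP_{2\tau-a})=0$ and that the leading form $\bar G$ has no zero on $Y$. Then $A=B/(G)$ is finite-dimensional, $L$ is induced by a functional $\lambda$ on $A$, and*

$$\dim(\operatorname{gr}A)_{a+j}\le\dim(C/\bar GC)_{a+j}\le\max(e-j-1,0)\qquad(j\ge0). \tag{11}$$

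*Proof.* The first inequality holds because $\operatorname{gr}A$ is a quotient of $C/\bar GC$. The ring $C/C^0$ is the homogeneous coordinate ring of $Y$, whose Hilbert function increases strictly until it reaches $e$. Thus

$$\dim\bar GC_j\ge\dim(C/C^0)_j\ge\min(j+1,e).$$

This proves (11). It also shows that $F_{2\tau}(B)$ maps onto $A$.

If $b\in F_i(B)\setminus F_{i-1}(B)$ and $i\ge k$, then $Gb\notin F_{i+a-1}(B)$ by (10). Since $k\le2\tau-a$, the kernel of $F_{2\tau}(B)\to A$ is $GF_{2\tau-a}(B)$. The functional $L$ vanishes on it. □

A *real point* of a real algebra $A$ is an algebra homomorphism $A\to\mathbb R$.

**Lemma 4** *Let $A$ be a finite-dimensional commutative real algebra and $\lambda$ a functional on $A$. For $f\in A$, let $\nu(f)$ be the negative index of the form $\lambda(fuv)$. Let $\pi$ be the positive index of $\lambda(uv)$. If at every real point of $A$ one of $f_1,\ldots,f_s\in A$ is negative, then*

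$$\pi\le\nu(1)+\nu(f_1)+\cdots+\nu(f_s).$$

*Proof.* The local factors of $A$ are orthogonal for all these forms, so we may assume that $A$ is local.

If the residue field is $\mathbb C$, Hensel's lemma gives a square root of $-1$ in $A$. Multiplication by it changes the sign of $\lambda(uv)$, so $\pi=\nu(1)$.

If the residue field is $\mathbb R$, some $f_j$ has negative residue. Then $f_j=-w^2$ for a unit $w$, so $\pi=\nu(f_j)$. □

*Proof of Theorem 2.* Restrict $L$ to the order $\tau=k+1$. It is recursive by Lemma 1(a), so Lemma 2 applies.

The functional $q\mapsto L(z^{k+2}q)$ on $P_k$ vanishes on $\ker M_k=I_k$. It therefore equals $q\mapsto L(pq)$ for some $p\in P_k$. Put $G=z^{k+2}-p$. A general $z$ has no zero on $Y$, so Lemma 3 applies with $a=k+2$. Summing (11) gives

$$\operatorname{codim}F_{k+1}(A)\le\binom e2,$$

and hence $\dim A\le r_{k+1}+\binom e2$.

The form $\lambda(uv)$ is positive semidefinite of rank $r_{k+1}$ on $F_{k+1}(A)$. For $j>s_1$, the form $\lambda(g_juv)$ is positive semidefinite on $F_{k+1-d_j}(A)$. Consequently

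$$\pi\ge r_{k+1},\qquad \nu(1)\le\binom e2,\qquad \nu(g_j)\le\binom e2+r_{k+1}-r_{k+1-d_j}.$$

By (6) and Lemma 4, some real point of $A$ satisfies (2).

For $j\le s_1$ we have $\deg g_j\le k\le2t-2d_j$, so (3) gives $L(g_j^2)=0$. Thus $g_j\in\ker M_k$, and the point also satisfies (1). □

## 3. RANK ANALYSIS

We now show that a matrix of low rank cannot avoid the test of Theorem 2.

**Lemma 5** *Let $y$ be feasible for (3), and suppose that no $k$ satisfies the hypotheses of Theorem 2. Then, for $D\le m\le t-1$,*

$$h_m\ge\min\Bigl\{m+1,\ \ t-1-m-\Delta,\ \ 1+\frac{2(m+1-\Delta)}{s+2}\Bigr\}.$$

*Proof.* The restriction of $L$ to order $t-1$ is recursive. Suppose that $f=h_m$ is smaller than all three numbers. Then $f\le m$, so $m\ge1$ and $h_i$ is nonincreasing for $m\le i\le t-1$.

We also have $m+\Delta+f+1\le t-1$. The $f+2$ numbers $h_{m+\Delta},\ldots,h_{m+\Delta+f+1}$ lie in $\{0,\ldots,f\}$, so two consecutive ones are equal. This gives (5) with $e\le f$ and $m+\Delta\le k\le t-2$.

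The right side of (6) is at most $(s+1)\binom f2+f\Delta$. If $f=0$, then (6) holds. If $f\ge1$, then (7) and the third bound on $f$ give

$$r_{k+1}\ge r_m\ge f(m+1)-\binom f2>(s+1)\binom f2+f\Delta.$$

So (6) holds in both cases, a contradiction. □

**Theorem 3** *Let $y$ be feasible for (3), and let $E$ be an integer with*

$$1\le E\le\min\Bigl\{\frac{2(t-2\Delta)}{s+4},\ \ t-\Delta-D-1\Bigr\}.$$

*If*

$$\operatorname{rank}M_{t-1}(y)<E\,(t-\Delta-E), \tag{12}$$

*then some $k$ satisfies the hypotheses of Theorem 2. In particular $K\ne\emptyset$. For fixed $s$ and $d$, the largest admissible $E$ makes the right side of (12) equal to $\frac{2(s+2)}{(s+4)^2}t^2-O(t)$.*

*Proof.* Suppose that no such $k$ exists. Put $m_0=t-1-\Delta-E$. The bounds on $E$ give

$$m_0\ge D,\qquad m_0+1-\Delta\ge\frac{(s+2)E}{2}\ge E.$$

By Lemma 5, $h_{m_0+i}\ge E-i$ for $0\le i\le E$. By (7), $h_i\ge\min(i+1,E)$ for $i\le m_0$. Therefore

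$$r_{t-1}\ge E(m_0+1)-\binom E2+\sum_{i=1}^E(E-i)=E(t-\Delta-E),$$

contrary to (12). For large $t$, the last statement follows by taking $E=\lfloor2(t-2\Delta)/(s+4)\rfloor$. □

When $K$ is infinite, a feasible matrix of maximum rank is never flat, which is one of the reasons given in [17] for minimizing the nuclear norm. For curves, the new test removes this obstacle.

**Corollary 1** *Suppose that the real variety of (1) has dimension at most one. For all sufficiently large $t$, every feasible $y$ satisfies the hypotheses of Theorem 2 for some $k$.*

*Proof.* We first argue as in [14]. Let $\mathfrak a$ be the real radical of $(g_1,\ldots,g_{s_1})$, and fix a Gröbner basis of $\mathfrak a$ for a graded order. For each basis element $f$, the real Nullstellensatz gives

$$f^{2^b}+\sigma\in(g_1,\ldots,g_{s_1})$$

with $b\ge1$ and $\sigma$ a sum of squares. For large $t$, every feasible $L$ therefore has $L(f^{2^b})=0$. Repeated use of Cauchy–Schwarz gives $L(f^2)=0$.

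By Lemma 1(a), $\mathfrak a\cap P_{t-1}\subseteq\ker M_{t-1}$. Since $\dim\mathbb R[x]/\mathfrak a\le1$, we get $r_{t-1}=O(t)$ uniformly in $y$. Now apply Theorem 3. □

We next let the degree of the equations grow with $t$. As in Theorem 1, we work with forms and count solutions at infinity. For an equation of even degree, the constraint in (3) says exactly that its homogenization belongs to $I(L)$.

**Theorem 4** *Let $1\le D\le t$, and put*

$$\delta=t-D,\qquad \rho=(2\delta+3)D-(\delta+1)(\delta+2).$$

*Let $L$ be a positive functional of order $t$. Suppose that $I(L)$ contains forms of degree at most $D$ without a common real projective zero. Then*

$$\operatorname{rank}M_t\ge\min\{\rho,\ t^2/6\}. \tag{13}$$

*If $n\ge2$ and $t\ge12\delta+18$, the least rank of such a functional is exactly $\rho$.*

*Proof.* Let $Z$ be the complex projective zero set of $I_D$. It has no real point. By Lemma 1(b) we may assume that $L$ is recursive. We suppose that $r_t<t^2/6$ and prove that $r_t\ge\rho$.

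Since

$$\sum_{i=0}^{t-1}\min\Bigl(i+1,\frac{t-i}2\Bigr)\ge\int_0^t\min\Bigl(v,\frac{t-v}2\Bigr)dv=\frac{t^2}6,$$

there is an $i$ with $h_i\le i$ and $i+2h_i<t$. From degree $i$ on, the sequence $h$ decreases strictly until its first repetition $h_k=h_{k+1}=e$. This occurs with $k\le i+h_i<t$ and $e\le h_i-(k-i)$. Thus (5) holds with $k\ge1$, and

$$k+2e<t. \tag{14}$$

Let $J,B,C,X,Y$ be as in Section 2.

*Step 1: $X$ has no isolated or embedded points.* Suppose that $B$ has a nonzero finite-dimensional ideal $T$. Applying (10) to the powers of a general linear form shows that $T\subseteq F_{k-1}(B)$. So $L(uv)$ is an inner product on $T$.

The multiplications by $x_1,\ldots,x_n$ commute and are self-adjoint for this inner product. Hence there are $0\ne u\in T$ and $\xi\in\mathbb R^n$ with $qu=q(\xi)u$ for every polynomial $q$. From $0<L(u^2)=u(\xi)L(u)$ we get $L(u)\ne0$. For $g\in I_D$ we have $0=L(gu)=g(\xi)L(u)$. So $\xi$ is a real point of $Z$, a contradiction.

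Thus no associated prime of $B$ is maximal. Since $B\ne0$ and $x_0$ is a nonzerodivisor on $S/J$, the associated primes of $J$ define curves $X_1,\ldots,X_b$, irreducible over $\mathbb R$, with $b\ge1$. Their degrees $c_i$ and multiplicities $\mu_i$ satisfy $\sum\mu_ic_i=e$.

*Step 2: no $X_i$ is contained in $Z$.* Suppose that $X_1\subseteq Z$. Each $X_i$ is cut out as a set by real forms of degree $c_i$, obtained from the cones over it. For $i\ne1$, choose such a form $q_i$ that does not vanish identically on $X_1$, and put $q=\prod_{i\ne1}q_i^{\mu_i}$.

Then $q\notin J$ and $\deg q<e\le k$, so $q\notin I$. By (8), $L'(f)=L(q^2f)$ is a positive functional of order

$$t'=t-\deg q\ge t-e+1.$$

We have $J\subseteq I(L')$. If a form $w$ of degree $c_1$ vanishes on $X_1$, then $w^{\mu_1}q$ is zero in the localization of $S/J$ at every associated prime. Hence $w^{\mu_1}q\in J$, and $w^{\mu_1}\in I(L')$. So $I(L')$ contains finitely many forms of degree at most $e\le k$ whose zero set is $X_1$, which has no real point.

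Dehomogenize $L'$ by a general linear form $\ell$, and normalize it. It is feasible at order $t'$ for these equations, which have no real solution. Theorem 2 and Lemma 5, with $s=\Delta=0$ and $m=k$, give

$$h_k(L')\ge\min\{k+1,\ t'-1-k\}>e,$$

where the last inequality uses (14). On the other hand, $\ell$ is a nonzerodivisor on $S/J$. By Lemma 1(b) and (9),

$$h_k(L')\le\dim\bigl(S/(J,\ell)\bigr)_k=e.$$

This is a contradiction.

*Step 3: a finite quotient.* By Step 2, $X\cap Z$ is finite. The ideal $J$ and the numbers $h_i$ depend only on $I$, and not on the general coordinate $x_0$. We may therefore assume that $Y\cap Z=\emptyset$.

Choose $g\in I_D$ with no zero on the nonempty scheme $Y$. Then $g\notin J$, so $D>k$. By Lemma 3, $L$ is induced by a functional $\lambda$ on $B/(g)$. The kernel of the form $\lambda(uv)$ is an ideal. Let $A$ be the quotient by it, so that the form is nondegenerate on $A$.

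Put $u_i=\dim(\operatorname{gr}A)_i$. Then:

- $u_k\le e\le k$, so $u_i$ is nonincreasing for $i\ge k$;
- $u_i=0$ for $i\ge D+e-1$, by (11);
- if $i\ge D-1$ and $u_i>0$, then $u_{i+1}<u_i$.

For the third property, suppose that $u_{i+1}=u_i>0$. Consider the ideal generated by the relations of $\operatorname{gr}A$ of degree at most $i+1$. By Gotzmann's theorem it has infinite codimension. But it contains $Q$ and $\bar g$, and $C/\bar gC$ is finite-dimensional.

*Step 4: counting.* For $0\le i\le t$, put $w_i=u_i-u_{2t+1-i}$. If $i<k$, then $2t+1-i>D+e$ by (14), so $w_i=u_i$. If $i\ge k$, then $w_i\ge0$.

The restriction of a nondegenerate form to a subspace has rank at least the dimension of the subspace minus its codimension. Using this as in [4, proof of Theorem 4.1], we obtain

$$r_t\ge2\dim F_t(A)-\dim A=\sum_{i=0}^tw_i\ge w_0=1. \tag{15}$$

The form is positive semidefinite on $F_t(A)$, which has more than half the dimension of $A$. Hence $\pi>\nu(1)$, and $A$ has a real point by Lemma 4.

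Some $g'\in I_D$ does not vanish at this point. It is a nonzero element of $A$ orthogonal to $F_{2t-D}(A)$. Therefore $F_{2t-D}(A)\ne A$, that is, $u_{t+\delta+1}>0$. By Step 3, $u_i$ decreases strictly for $D-1\le i\le t+\delta+2$. This gives

$$w_i\ge2(t-i)+1\qquad(D-1\le i\le t).$$

In particular $2\delta+3\le w_{D-1}\le u_{D-1}\le e<D$. For $k\le i\le D-1$, monotonicity gives $w_i\ge w_{D-1}$. For $i<k$, inequality (7) gives $w_i=u_i\ge\min(i+1,2\delta+3)$. Substituting in (15),

$$r_t\ge\sum_{i=0}^{D-1}\min(i+1,2\delta+3)+\sum_{i=D}^t\bigl(2(t-i)+1\bigr)=(2\delta+3)D-\binom{2\delta+3}2+(\delta+1)^2=\rho.$$

This proves (13).

If $t\ge12\delta+18$, then $\rho\le(2\delta+3)t\le t^2/6$ and $2\delta+3\le D$. Example 4 below gives a functional of rank at most $\rho$, which completes the proof. □

For $\delta=0,1,2$, the thresholds $\rho$ are $3t-2$, $5t-11$ and $7t-26$.

## 4. ALGORITHM AND EXAMPLES

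### 4.1 Algorithm

The following procedure can be run when a feasible matrix fails (4), before the order is increased.

**Algorithm** *NonFlatExtraction*

Input: ▸ The system (1), (2) and a sequence $y$ feasible for (3).

Output: ▸ A nonempty subset of $K$, or "increase $t$".

1. Compute $r_0,\ldots,r_{t-1}$.
2. Find $k$ with $\max(D,1)\le k\le t-2$ satisfying (5) and (6). If there is none, return "increase $t$".
3. Choose a random linear form $z$, solve $M_k(y)\,p=\bigl(L(z^{k+2}x^\alpha)\bigr)_{|\alpha|\le k}$, and set $G=z^{k+2}-p$.
4. Compute the multiplication matrices of
$$A=P_{2k+2}\big/\bigl(P_{k+2}\cdot\ker M_k+GP_k\bigr).$$
5. Return their real joint eigenvalues that satisfy (2).

The description of $A$ in step 4 comes from the proof of Lemma 3. By (11), $A$ is spanned by $P_{2k+1}$, so this step needs only linear algebra. Theorem 2 shows that the algorithm is correct for almost every $z$. Theorem 3 shows that it returns a solution whenever (12) holds.

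**Remark 1** *These statements concern exactly feasible matrices and exact ranks. We make no claim about numerical stability.*

### 4.2 Examples

**Example 1** Take the equation $x_1^2+x_2^2=1$ and the moments of the uniform measure on the circle, with $t=4$. The ranks are $1,3,5,7,9$, so (4) fails. Conditions (5) and (6) hold with $k=e=2$. The choice $z=x_1$ gives $G=x_1^4-x_1^2+\frac18$, and the algorithm returns eight real solutions.

The next example shows that the order $t^2$ in Theorem 3 is optimal for $s\ge3$. That quadratic modules can miss such a contradiction is known from the theory of semiorderings; see Jacobi and Prestel [11]. We give explicit moments.

**Example 2** The inequalities

$$x_1\ge0,\qquad x_2\ge0,\qquad -1-x_1x_2\ge0$$

have no solution. We claim that

$$y_{(a,b)}=(-1)^{ab}\,10^{a^2+b^2}$$

is feasible at every order $t$, with rank $\binom{t+2}2$.

For $\gamma\in\{0,1\}^2$, let $N_\gamma=(y_{\alpha+\beta+\gamma})_{\alpha,\beta}$. Multiply its row and column $\alpha$ by $10^{-\|2\alpha+\gamma\|^2/2}$, where $\|\cdot\|$ is the Euclidean norm. The diagonal entries become $(-1)^{\gamma_1\gamma_2}$. By the parallelogram law, the $(\alpha,\beta)$ entry has absolute value $10^{-\|\alpha-\beta\|^2}$. So the absolute off-diagonal row sums are at most

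$$\Bigl(\sum_{i\in\mathbb Z}10^{-i^2}\Bigr)^2-1<\frac12 .$$

Hence all truncations of $N_{(0,0)}$, $N_{(1,0)}$ and $N_{(0,1)}$ are positive definite.

The last localizing matrix is $-N_{(1,1)}-N_{(0,0)}$. Under the scaling for $\gamma=(1,1)$, the absolute row sums of $N_{(0,0)}$ are below $\frac32\cdot10^{-2}$, because $\|2\alpha+\gamma\|^2\ge\|2\alpha\|^2+2$. So this matrix is also positive definite, by diagonal dominance.

Together with Theorem 3, this settles the order of growth. For fixed $s\ge3$ and a fixed degree bound of at least two, the least rank of a feasible moment matrix of an unsolvable system lies between

$$\frac{2(s+2)}{(s+4)^2}\,t^2-O(t)\qquad\text{and}\qquad\binom{t+2}2 .$$

**Example 3** Some dependence on $s$ is necessary. Fix $t$, and let $L$ be the uniform probability measure on $[-1,1]$. By compactness there is an $\varepsilon>0$ with

$$L((x-c)^2p^2)\ge\varepsilon^2L(p^2)\qquad\text{for all }c\in[-1,1],\ p\in P_{t-1}.$$

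Cover $[-1,1]$ by finitely many intervals $(c_j-\varepsilon,c_j+\varepsilon)$ with $c_j\in[-1,1]$. The system $1-x^2\ge0$, $(x-c_j)^2-\varepsilon^2\ge0$ has no solution. Yet $L$ is feasible for it at order $t$, with rank $t+1$.

The last example attains the bound in Theorem 4. Its arrangement of lines is of the kind Khovanskii [12] used to construct polynomial vector fields of extremal index.

**Example 4** Let $t=D+\delta$ and $e=2\delta+3\le D$. Let $\Gamma$ be the grid $\{0,\ldots,e-1\}\times\{0,\ldots,D-1\}$, and put

$$f_1=\prod_{a=0}^{e-1}(x_1-a),\qquad f_2=\prod_{b=0}^{D-1}(x_2-b),\qquad f_3=\prod_{c=\delta+1}^{\delta+D}\Bigl(x_1+x_2-c-\frac12\Bigr).$$

Their homogenizations have degree at most $D$ and no common projective zero. Define

$$L(p)=\pm\sum_{(a,b)\in\Gamma}\frac{p(a,b)}{f_1'(a)f_2'(b)f_3(a,b)},\qquad p\in P_{2t}.$$

This functional is nonzero, since $P_{2t}$ maps onto $\mathbb R^\Gamma$. It vanishes on the multiples of $f_1$ and $f_2$.

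By Lagrange interpolation, $\sum_aa^i/f_1'(a)=0$ for $i\le e-2$, and $\sum_bb^j/f_2'(b)=0$ for $j\le D-2$. Every monomial $x_1^ix_2^j$ of degree at most $e+D-3=2t-D$ satisfies one of these two bounds. Hence $L(f_3P_{2t-D})=0$, and all three homogenizations lie in $I(L)$.

The sign of the weight at $(a,b)$ depends only on $a+b$. It is constant for $\delta+1\le a+b\le\delta+D+1$, and we choose it to be positive there. Outside this range it alternates. The negative diagonals have sizes $\delta+1,\delta-1,\ldots$ in one corner of the grid and $\delta,\delta-2,\ldots$ in the opposite corner. So the weights define a nondegenerate form on $\mathbb R^\Gamma$ of negative index $N=\binom{\delta+2}2$.

The image $U$ of $f_3P_\delta$ in $\mathbb R^\Gamma$ has dimension $N$. It is contained in the image of $P_t$, and it is orthogonal to that image because $t+\delta=2t-D$. So $U$ is isotropic, with dimension equal to the negative index. The form on $U^\perp$ is therefore positive semidefinite of rank $eD-2N=\rho$.

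Since $P_t$ maps into $U^\perp$, the functional $L$ is positive and $\operatorname{rank}M_t\le\rho$. For $n>2$, add the equations $x_3=\cdots=x_n=0$.

**Remark 2** *We have not determined the best constant in Theorem 3. For equations of bounded degree without inequalities, it gives the lower bound $t^2/4-O(t)$, which we do not claim has the right order. It also remains open whether $\rho$ is the exact threshold throughout the range $2\delta+3\le D$ of Example 4.*
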